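# Moment Traps: Local Edge Edits Cannot Always Steer Spectral Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-guided edge sampling adds and deletes edges to move the spectral moments of the random-walk matrix toward a target. It raises a basic question: *if some graph attains the target, can local edits approach it?* We show that the answer is no once enough moments are used. We construct arbitrarily large connected graphs of bounded degree, called **moment traps**, and one fixed linear combination of the first $K$ moments. Every batch of edits that touches at most $\varepsilon n$ of the $n$ nodes increases this combination in proportion to the edit distance, measured in touched nodes and up to isomorphism. Yet another graph on the same nodes lowers it by a constant. The edited graph may have arbitrary degrees. As a consequence, there are **attainable targets at distance $O(1/n)$ that cannot be reached without touching $\varepsilon n$ nodes**, and any sequence of single edits that reaches them must first move a constant distance away. The proof combines a structure theorem for graphs with prescribed spectral gaps with Kazhdan's property (T). The order $K$ and the degree bound are large absolute constants that we do not estimate, so the result does not cover the low orders used in practice.

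## 1 Introduction

Many graph algorithms pursue a global objective through local changes. Spectral moments are an attractive objective, because they are averages of local return probabilities and also summarize the whole spectrum (Cohen-Steiner et al., 2018; Jin & Zafarani, 2020). Cai & Zafarani (2026) ask how the global effect of edge edits can be quantified and controlled. They quantify it by exact formulas for moment changes of any order. They control it by greedily choosing the edit that lands closest to a target moment profile. Their evidence for control is experimental, which leaves open *whether local edits can always make progress toward an attainable target*.

There is a good reason to expect that they can. Disjoint unions average moment profiles. If a piece of the graph can be detached at little cost, we can rebuild it as copies of a target graph and move toward the target. This works for planar graphs of bounded degree. After a rewiring step, it also works for bounded-degree graphs of large girth, including expanders (Cohen-Steiner et al., 2018). An obstruction must therefore meet two demands. (1) *It must survive every rewiring*, including those that create hubs or dense subgraphs. (2) *It must be visible in a fixed number of moments*, although moments do not even record the degrees.

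**Present work.** We construct such an obstruction. We start from finite covers of a complex whose fundamental group has property (T), and we encode each cover by stars and cliques. The spectrum of the encoding has gaps that force its local structure. Property (T) then shows that a nearby graph with few local defects is almost isomorphic to the original, so nodes cannot be freed without paying for each of them. Our contributions are as follows:

- We prove that **moment traps exist**. For a fixed linear combination of $K$ moments, there are bounded-degree graphs that are far from optimal, but strictly optimal, up to isomorphism, against all batches touching at most $\varepsilon n$ nodes (Theorem 1).
- We deduce that **moment-guided editing can fail on nearby attainable targets**. This holds for every norm on any fixed finite set of moments containing the orders $2,\dots,K$, and for every rule for choosing edits (Corollary 5).
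- We show that near these graphs **moments measure edit distance** up to constant factors, from a single edit to a linear number of edits (Corollary 4). In contrast, bounded-degree graphs with small separators are never traps (Proposition 6).

## 2 Preliminaries

**Spectral moments.** Graphs are simple and undirected, and finite unless stated otherwise. For a graph $G$ on $n$ nodes with adjacency matrix $A$ and degrees $d_v$, let $(P_G)_{vw}=A_{vw}/\sqrt{d_vd_w}$, with zero rows at isolated nodes. This matrix is similar to the random-walk transition matrix, and its spectrum lies in $[-1,1]$. The $k$-th moment is $m_k(G)=\frac1n\operatorname{Tr}P_G^k$, and $m_1=0$. For a function $\varphi$ on $[-1,1]$, we write
$$\operatorname{Tr}\varphi(G)=\operatorname{Tr}\varphi(P_G),\qquad \bar\varphi(G)=\tfrac1n\operatorname{Tr}\varphi(G).$$
If $\varphi$ is a polynomial of degree $K$, then $\bar\varphi$ is an affine function of $m_2,\dots,m_K$.

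**Edit distance.** A batch of edge additions and deletions *touches* the endpoints of its edges. For graphs $G,H$ on $n$ nodes, $\operatorname{dist}(G,H)$ is the least number of nodes touched by a batch that turns $G$ into a graph isomorphic to $H$. This is a metric on isomorphism classes. It is at most twice the number of edited edges, and it can be much smaller.

The untouched nodes give a common principal submatrix of $P_G$ and $P_H$. By interlacing, the numbers of eigenvalues below any threshold differ by at most $\operatorname{dist}(G,H)$. Integration by parts gives, for $\varphi\in C^1$,
$$|\operatorname{Tr}\varphi(H)-\operatorname{Tr}\varphi(G)|\le \operatorname{dist}(G,H)\int_{-1}^1|\varphi'|. \tag{1}$$

**Property (T).** Let a group $\Lambda$ be generated by $z_1,\dots,z_q$, and put $\Theta=\frac1{4q}\sum_i(2-z_i-z_i^{-1})$. Ozawa (2016) proved that $\Lambda$ has property (T) if and only if
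$$\Theta^2-\kappa\Theta=\sum_j\xi_j^*\xi_j \tag{2}$$
for some $\kappa\in(0,1)$ and finitely many $\xi_j\in\mathbb R[\Lambda]$. In particular, on a finite transitive $\Lambda$-set, $\Theta\succeq\kappa$ on the functions of mean zero. We use $\Lambda=\mathrm{SL}_3(\mathbb Z)\times\mathbb Z/2$, which is finitely presented and has property (T) (Bekka et al., 2008).

## 3 Moment Traps

**Theorem 1 (Moment traps).** *There are integers $K,d$, constants $\varepsilon,c>0$, a polynomial $p$ of degree $K$, and connected graphs $G_j,F_j$ $(j\ge1)$ with all degrees in $\{d,2d\}$, with the following properties. The sizes $n_j=|G_j|=2|F_j|$ tend to infinity, $n_j$ divides $n_{j+1}$, and:*

*(a) Every graph $H$ on $n_j$ nodes with $\operatorname{dist}(G_j,H)\le\varepsilon n_j$ satisfies*
$$\boxed{\ \operatorname{Tr}p(H)-\operatorname{Tr}p(G_j)\ \ge\ \operatorname{dist}(G_j,H).\ }$$

*(b) $\bar p(F_j)\le\bar p(G_j)-c$.*

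*(c) For each $k$, the sequences $m_k(G_j)$ and $m_k(F_j)$ are eventually constant.*

Part (a) alone would be unsurprising at a global minimizer of $\bar p$. By (b), however, two disjoint copies of $F_j$ form a much better graph on the same nodes. Section 3.1 gives the construction, Section 3.2 states the two estimates behind (a), and Section 3.3 combines them.

### 3.1 Construction

**Covers.** Fix a finite connected simplicial 2-complex with fundamental group $\Lambda$. After barycentric subdivision, every triangle of its 1-skeleton $\Gamma$ is a face. Call the nodes $1,\dots,r$ of $\Gamma$ *colors*. Let $\Delta_i$ be their degrees and $\Delta=\max_i\Delta_i$.

A *cover* is a colored graph $X$, possibly countably infinite, in which each node of color $i$ has exactly one neighbor of each color $j\sim i$ and no other neighbors. In a finite cover, the color classes have a common size $N$. Each triangle of $\Gamma$, traversed from a fixed corner, then has $N$ lifts to paths in $X$. Let $u(X)$ be the total number of these lifts that fail to close. We call $X$ *closed* if $u(X)=0$. Closed covers are the 1-skeleta of covering spaces of the complex, so the connected ones correspond to finite transitive $\Lambda$-sets.

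**Encoding.** Appendix A fixes distinct rationals $a_1,\dots,a_r\in(1,2)$ and a large integer $S$ with all $Sa_i$ integral. Put $d=100S$. The *encoding* $\widehat X$ of a cover $X$ is an uncolored graph built in two steps.

1. Attach $Sa_i$ pendant nodes to each node of color $i$, obtaining $X^+$.
2. Replace each node of $X^+$ by a clique on $d+1$ nodes. For each edge of $X^+$, identify one node of each of its two cliques, using distinct nodes for distinct edges.

All degrees of $\widehat X$ are $d$ or $2d$. Let $\mathcal G$ be the family of encodings of finite connected closed covers.

### 3.2 Local Defects and Edit Distance

Label each node of a graph $H$ by its degree. A node is *defective* if its labelled ball of radius $2d$ occurs in no encoding. Let $B(H)$ be the number of defective nodes. In the next two propositions, $\varepsilon>0$ is a sufficiently small constant, $G\in\mathcal G$ has $n$ nodes, and $H$ is any graph on $n$ nodes with $t=\operatorname{dist}(G,H)\le\varepsilon n$.

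**Proposition 2 (The spectrum detects defects).** *For every $\delta>0$ there is $\varphi\in C^1[-1,1]$ such that $\operatorname{Tr}\varphi$ is constant on $\mathcal G$ and, for all such $G,H$,*
$$B(H)\le\operatorname{Tr}\varphi(H)-\operatorname{Tr}\varphi(G)+\delta t.$$

**Proposition 3 (Defects and triangles control distance).** *There are constants $C_0,C_1>0$ such that, for all such $G,H$,*
$$t\le C_0\left(\operatorname{Tr}P_G^3-\operatorname{Tr}P_H^3\right)+C_1B(H).$$

Proposition 2 is proved in Appendices A and B, and Proposition 3 in Appendix C.

### 3.3 Proof of Theorem 1

**The two families.** Let $G_j$ encode the cover given by the kernel of $\Lambda\to\mathrm{SL}_3(\mathbb Z/2^j)\times\mathbb Z/2$. Let $F_j$ encode the cover given by the kernel of $\Lambda\to\mathrm{SL}_3(\mathbb Z/2^j)$. The claims about sizes follow.

Both graphs are regular covering graphs of $\widehat\Gamma$. A closed walk in $\widehat\Gamma$ determines a conjugacy class in $\Lambda$, and its lifts close exactly when this class lies in the kernel. Thus $m_k$ is a sum of fixed positive weights over the closed $k$-walks of $\widehat\Gamma$ whose class lies in the kernel. The kernels decrease to the trivial group for $G_j$, and to $\mathbb Z/2$ for $F_j$. This proves (c). It also shows that $m_3(F_j)=m_3(G_j)$, since closed 3-walks have trivial class. Finally, some closed walk, say of length $k_0$, represents the generator of $\mathbb Z/2$. Hence $m_{k_0}(F_j)-m_{k_0}(G_j)$ is eventually a constant $c_0>0$.

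**The polynomial.** Apply Proposition 2 with $\delta=1/(2C_1)$, and put $f(x)=6(C_1\varphi(x)-C_0x^3)$. Together with Proposition 3, this gives
$$\operatorname{Tr}f(H)-\operatorname{Tr}f(G_j)\ge3t.$$
Since $\operatorname{Tr}\varphi$ is constant on $\mathcal G$, we also have $\bar f(F_j)-\bar f(G_j)\to0$.

Polynomials are dense in $C^1[-1,1]$. Choose a polynomial $p=f-\frac12x^{k_0}+e$ with $\int|e'|\le1$ and $\sup|e|\le c_0/16$. By (1), each of the last two terms changes the trace difference by at most $t$. This proves (a). Moreover,
$$\bar p(F_j)-\bar p(G_j)\le-\frac{c_0}2+\frac{c_0}8+o(1).$$
Discarding finitely many $j$ gives (b) with $c=c_0/4$. ∎

## 4 Moment Traps Obstruct Moment-Guided Sampling

Fix a finite set of orders $\mathcal K$ with $\{2,\dots,K\}\subseteq\mathcal K\subseteq\{2,3,\dots\}$, the profile $\mathbf m=(m_k)_{k\in\mathcal K}$, and any norm on $\mathbb R^{\mathcal K}$. Constants in this section may depend on these choices. Let $G=G_j$ and $n=n_j$, with $j$ sufficiently large. The score of Cai & Zafarani (2026), $\sum_k((m_k-m_k^*)/m_k(G))^2$, is the squared distance to the target in such a norm: the numbers $m_k(G)$ are positive and, by Theorem 1(c), independent of $j$.

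**Moment changes cannot cancel.** Moment-preserving augmentation looks for edits whose effects offset each other. Near a trap, such cancellation gains at most a constant factor.

**Corollary 4 (Moments measure edit distance).** *There are $c',C'>0$ such that $t=\operatorname{dist}(G,H)\le\varepsilon n$ implies*
$$c'\,\frac tn\le\|\mathbf m(H)-\mathbf m(G)\|\le C'\,\frac tn .$$

*Proof.* The difference $\bar p(H)-\bar p(G)$ is a fixed linear function of $\mathbf m(H)-\mathbf m(G)$, so Theorem 1(a) gives the lower bound. The upper bound is (1). ∎

**Nearby targets can be out of reach.** We next apply the same inequality to targets that a graph on the same nodes attains exactly.

**Corollary 5 (Linear barrier).** *There are constants $n_0,c',C'>0$ with the following property. For every $s\in(0,1]$ that is a multiple of $n_0/n$, there is a graph $T_s$ on $n$ nodes, of maximum degree $2d$, such that $\|\mathbf m(G)-\mathbf m(T_s)\|\le C's$ and*
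$$\|\mathbf m(H)-\mathbf m(T_s)\|\ge c'\left(s+\frac{\operatorname{dist}(G,H)}n\right)\quad\text{whenever }\operatorname{dist}(G,H)\le\varepsilon n.$$

*Proof.* Choose $j_0$ from which the profiles in Theorem 1(c) are constant, and put $n_0=n_{j_0}$. Let $T_s$ consist of $2sn/n_0$ copies of $F_{j_0}$ and $(1-s)n/n_0$ copies of $G_{j_0}$. Then $\mathbf m(T_s)=(1-s)\mathbf m(G)+s\,\mathbf m(F_{j_0})$, which gives the first claim. By Theorem 1(a) and (b),
$$\bar p(H)-\bar p(T_s)\ge \frac{\operatorname{dist}(G,H)}n+cs.$$
The left side is a fixed linear function of $\mathbf m(H)-\mathbf m(T_s)$. ∎

Corollary 5 has three consequences for the target $\mathbf m^*=\mathbf m(T_s)$.

1. *A tiny change can require a linear budget.* For $s=n_0/n$, the target is at distance $O(1/n)$, the scale of a single edit. No algorithm reaches it by touching at most $\varepsilon n$ nodes.
2. *Every route first moves away.* Suppose a sequence of batches, each touching at most $\varepsilon n/2$ nodes, gets closer than $c's$ to the target. It must pass through a graph $H$ with $\varepsilon n/2<\operatorname{dist}(G,H)\le\varepsilon n$. There, the distance to the target is at least $c'\varepsilon/2$, however small $s$ is.
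3. *The score has spurious local minima.* Let $s<c'\varepsilon/(2C')$, and let $H^*$ be closest to the target among the graphs within $\varepsilon n$ of $G$. Comparing with $G$ gives $\operatorname{dist}(G,H^*)<\varepsilon n/2$. Hence no batch touching at most $\varepsilon n/2$ nodes improves $H^*$. Its score is positive, while that of $T_s$ is zero.

## 5 Small Separators Restore Control

A standard cut-and-replace argument shows that bounded-degree traps cannot break cheaply into small pieces.

**Proposition 6.** *For every polynomial $p$ and $c>0$ there is $\theta>0$ with the following property. For every graph $T$ and all $b,D$, there is $t_0$ such that some batch touching at most $t_0$ nodes decreases $\bar p(G)$ whenever:*

- *$G$ has $n\ge t_0$ nodes and maximum degree at most $D$;*
- *deleting at most $\theta n$ edges splits $G$ into components of size at most $b$;*
- *$\bar p(G)\ge\bar p(T)+c$.*

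*Proof.* We may enlarge $b$. Group the components into parts of between $b$ and $3b$ nodes. For a part $U$ with $e_U$ outgoing edges, delete these edges and replace $G[U]$ by as many copies of $T$ as fit, leaving the other nodes of $U$ isolated. This touches at most $t_0=3b(D+1)$ nodes. By (1), it changes $\operatorname{Tr}p$ by
$$|U|\,\bar p(T)-\operatorname{Tr}p(G[U])+O_p(|T|+e_U).$$
Again by (1), the sum over all parts is at most $-cn+O_p(|T|n/b+\theta n)$. This is negative for small $\theta$ and large $b$, so some part gives a decrease. ∎

By the separator theorem of Lipton & Tarjan (1979), the splitting condition holds for planar graphs of bounded degree.

## 6 Related Work

**Moments as graph descriptors and targets.** Jin & Zafarani (2020) embed graphs by their moments, and Harangi (2013) studies the attainable third and fourth moments of regular graphs. Cai & Zafarani (2026) introduce the editing problem studied here. The closest theoretical result is due to Cohen-Steiner et al. (2018). Using a rewiring theorem of Fichtenberger et al. (2015), they detach and replace part of a bounded-degree graph of large girth in order to move its spectrum. Theorem 1 shows that no procedure can do this for all bounded-degree graphs, even if it may create arbitrary degrees.

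**Rigidity from expansion.** Becker & Lubotzky (2020) use the removal of a point from a finite action to obstruct stability of groups with property (T). Adler et al. (2021) define a family of expanders by first-order constraints. Kun (2016) improves almost invariant sets by smoothing and rounding, and Kun & Thom (2019) apply this to the graph of an almost automorphism. Lemma 14 follows their method. It uses Ozawa's identity to make the error linear in the number of failed relations. These works have access to labels or full neighborhood types, whereas we have only finitely many averaged return probabilities.

**Structure from eigenvalues.** Finding large cliques from common-neighbor counts or from a bound on the least eigenvalue goes back to Bose (1963) and Hoffman (1977). Lemma 7 is in this tradition, but it must also recover the degrees, which the random-walk normalization hides. The compactness argument in Lemma 10 adapts local graph limits (Benjamini & Schramm, 2001) to graphs with hubs.

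## 7 Conclusion

Spectral moments quantify the effect of every local edit, but they do not always allow local control. We constructed bounded-degree graphs at which a fixed moment objective grows linearly with edit distance over a range linear in $n$, although the graphs are far from optimal. Attainable targets arbitrarily close to them lie behind a constant barrier. Our order $K$ comes from compactness and polynomial approximation. We do not know the least order at which bounded-degree traps exist, and in particular whether they exist for $(m_2,m_3)$ or $(m_2,m_3,m_4)$.

## Appendix A: Spectral Gaps Force Local Structure

**Setting and notation.** A *padded graph* is a countable graph with integer labels $d_v\ge\max(1,\deg v)$. Its operator $P_{vw}=A_{vw}/\sqrt{d_vd_w}$ has norm at most 1, by the Schur test with weights $\sqrt{d_v}$. An ordinary graph has labels $\max(1,\deg v)$. Larger labels will record edges to deleted hubs.

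Choose distinct rationals $a_1,\dots,a_r\in(1,2)$ such that, for every $i$,
$$\frac{\alpha_0}{a_i}+\sum_{j\ne i}\frac{\alpha_j}{a_i-a_j}\ne0 \tag{3}$$
whenever the $\alpha$'s are multiples of $(r!)^{-2}$ in $[-5\Delta,5\Delta]$, not all zero. This is possible because we only avoid the zeros of finitely many nonzero rational functions. In this appendix, implied constants depend only on $\Gamma$ and the $a_i$, and $S$ is sufficiently large in terms of them. Define
$$\eta=\frac{2\Delta}S,\qquad \lambda_i=Sa_i+1+\Delta_i+\frac1S\Bigl(-\frac{\Delta_i}{a_i}+\sum_{j\sim i}\frac1{a_i-a_j}\Bigr),$$
$$\Sigma_0=[0,\eta]\cup\{1\}\cup\bigcup_i\bigl[\lambda_i-S^{-3/2},\lambda_i+S^{-3/2}\bigr],\qquad \Sigma=\Bigl\{-\frac1d\Bigr\}\cup\Bigl\{1-\frac y{2d}:y\in\Sigma_0\Bigr\}.$$
Note that $\Sigma_0\subset[0,1]\cup(S,2S)$. A *model* is a padded graph whose operator has spectrum in $\Sigma$.

### A.1 Cliques

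**Lemma 7 (Blocks).** *In a model, call the closed neighborhoods of the nodes of label $d$ blocks. The blocks are cliques, every edge lies in exactly one block, and every node $v$ lies in exactly $k_v=d_v/d$ blocks.*

*Proof.* Put $x_v=d/d_v$ and $M=dP+I$. Then $M_{vv}=1$, and $M_{vw}=\sqrt{x_vx_w}\,A_{vw}$ for $v\neq w$. The spectrum of $M$ lies in $\{0\}\cup[d+1-S,d+1]$. So $M\succeq0$, its entries lie in $[0,1]$, and
$$\langle\psi,M\psi\rangle\ge99S\|\psi\|^2\quad\text{for all }\psi\text{ in the range of }M. \tag{4}$$
The operator $Z=(d+1)M-M^2$ satisfies $0\preceq Z\preceq SM$. Hence $0\le Z_{vv}\le S$ and $|Z_{vw}|\le S$. Let $c_{vw}$ be the total $x$-weight of the common neighbors of $v\ne w$. Expanding the entries of $Z$ gives
$$0.99\,d_v\le\sum_{w\sim v}x_w\le d_v,\qquad |c_{vw}-(d-1)A_{vw}|\le\frac S{\sqrt{x_vx_w}}. \tag{5}$$
On an edge we have $x_w\le1/x_v$, so the first inequality gives $x_v\le1/0.99$ for all $v$.

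Call $v$ *light* if $x_v\ge4/5$, and *heavy* otherwise. If $v$ has $h_v$ heavy neighbors, then (5) gives $0.99d_v\le d_v/0.99-h_v/5$. Therefore $h_v\le0.11d_v$. By (5) again, every node has a light neighbor. A light node has $d_v\le125S$ and $h_v\le14S$.

Let $v'\sim v\sim v''$ be distinct light nodes. By (5),
$$c_{v'v''}\ge c_{v'v}+c_{vv''}-d_v\ge2(d-1-1.25S)-125S>1.25S.$$
So $v'\sim v''$, and the light nodes induce a disjoint union of cliques. We call these cliques *cores*.

For distinct $v,w$ in one core, put $\psi=M(x_v^{-1/2}e_v-x_w^{-1/2}e_w)$. This vector is supported on $v$, $w$ and their heavy neighbors. Hence $\langle\psi,M\psi\rangle\le(28S+2)\|\psi\|^2$, and (4) forces $\psi=0$. Since $\psi_v=x_v^{-1/2}-x_v^{1/2}$, every light node has label $d$. Moreover, nodes of the same core have equal rows in $M$.

Let $\Pi$ be the coordinate projection onto one representative of each core, so that $\Pi M\Pi=\Pi$. Any vector $\psi=(M-M\Pi M)f$ lies in the range of $M$ and vanishes on the representatives. It therefore vanishes on all light nodes. By the Schur test and $h_v\le0.11d_v$, the restriction of $M$ to the heavy nodes has norm at most $1+11S$. So (4) forces $\psi=0$, and $M=M\Pi M$.

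Entrywise, this identity says that $M_{vw}$ equals $\sqrt{x_vx_w}$ times the number of blocks containing $v$ and $w$. All claims follow. ∎

**The block Laplacian.** Define $R_{vQ}=k_v^{-1/2}$ if $v$ lies in the block $Q$, and $R_{vQ}=0$ otherwise. Then $dP+I=RR^\top$. Put $L=2((d+1)I-R^\top R)$. Explicitly,
$$L_{QQ}=2(d+1-|Q|)+\sum_{v\in Q}\Bigl(2-\frac2{k_v}\Bigr),\qquad L_{QQ'}=-\frac2{k_v}\ \text{ if }Q\cap Q'=\{v\}, \tag{6}$$
and the other entries vanish. Here $|Q|\le d+1$, and we call $Q$ *full* if equality holds. Every block has a node with $k_v=1$, so $R^\top R\succeq I$ and $0\preceq L\preceq2dI$. Apart from $-1/d$, the spectrum of $P$ is that of $I-L/(2d)$, with the same multiplicities. For an encoding $\widehat X$, these formulas hold with $L$ equal to the ordinary Laplacian of $X^+$.

Since $4(k-1)/k^2\le2(k-1)/k$ for every integer $k\ge1$, (6) gives
$$\sum_{Q'\ne Q}L_{QQ'}^2\le\sum_{Q'\ne Q}|L_{QQ'}|\le L_{QQ}. \tag{7}$$
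The outer terms are equal exactly when $Q$ is full and all its nodes have $k_v\le2$.

### A.2 Leaves and Centers

Call a block *isolated* if $L_{QQ}=0$, a *leaf* if $L_{QQ}=1$, and a *center* otherwise. By (6), an isolated block is full and shares no node. A leaf is full and shares exactly one node, with exactly one other block.

**Lemma 8.** *In a model, every center has $L_{QQ}>S-2$, and every leaf is attached to a center.*

*Proof.* We have $(L-I)(L-SI)\succeq0$. Taking a diagonal entry and using (7) gives $(L_{QQ}-1)(S-L_{QQ})\le L_{QQ}$. For $S\ge6$ this excludes $4/3\le L_{QQ}\le S-2$. By (6), the only possible values below $4/3$ are 0 and 1. Two leaves attached to each other would give $L$ the eigenvalue $2\notin\Sigma_0$. ∎

A center is *bare* if no leaf is attached to it. In any padded graph, a *leaf node* is a node of label $d$ whose closed neighborhood consists of $d$ nodes of label $d$ and one of label $2d$. A node of label $d$ is *unsupported* if no leaf node lies within distance two of it. In a model, the unsupported nodes are exactly the nodes of label $d$ in isolated blocks and bare centers.

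### A.3 Covers

**Lemma 9 (Characterization of encodings).** *(i) Every encoding is a model. (ii) Every model without unsupported nodes is an encoding.*

*Proof.* In both cases, each center $c$ has $\ell_c\ge1$ leaves. Write $\ell=\operatorname{diag}(\ell_c)$, and let $L'$ be the restriction of $L$ to the centers, minus $\ell$. Each leaf contributes 1 to every term of (7), so (7) and its equality case also hold for $L'$. For $\lambda\ne1$, eliminating the leaves from $L-\lambda$ gives the Schur complement
$$Y(\lambda)=L'-\lambda+\frac{\lambda}{\lambda-1}\,\ell .$$
It is invertible if and only if $L-\lambda$ is.

**Step 1: the gap below 1 bounds $L'$.** In case (i), $0\preceq L'\preceq2\Delta I$ and $\ell_c\ge S$. So $Y(\lambda)$ is negative definite for $\eta<\lambda<1$, and positive definite for $1<\lambda\le S$. These intervals contain no spectrum of $L$.

In case (ii), $Y(\lambda)$ is invertible and norm-continuous on $(\eta,1)$, and it is negative definite near 1. It is therefore negative definite on the whole interval. Letting $\lambda\downarrow\eta$ and using $\ell_c\le L_{cc}\le2S$, we obtain
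$$L'_{cc}\le\eta+\frac{2S\eta}{1-\eta}\le5\Delta .$$
By (7), $\|L'\|\le10\Delta$.

**Step 2: colors.** Removing $L'$ from $L$ leaves the Laplacian of a union of stars. Its eigenvalues above 1 are the numbers $\ell_c+1$. In case (i), every spectral point of $L$ above $S$ is therefore $Sa_i+O(1)$ for some $i$. In case (ii), $\ell_c+1$ lies within $10\Delta$ of $\Sigma_0$, and $\ell_c>S-2-5\Delta$ by Lemma 8. So $\ell_c=Sa_i+O(1)$ for a unique $i$, which we call the color of $c$. Write $L'_{ij}$ for the part of $L'$ between colors $i$ and $j$.

**Step 3: reduction to one color.** Let $\lambda=Sa_i+O(1)$. Then
$$(1-1/\lambda)\,Y(\lambda)=(1-1/\lambda)L'+\ell+1-\lambda .$$
On the colors $j\ne i$, this operator is $\operatorname{diag}(S(a_j-a_i))+O(1)$. Eliminating these colors leaves $E_i-\lambda+O(S^{-2})$, where
$$E_i=\ell+1+\Bigl(1-\frac1{Sa_i}\Bigr)L'_{ii}+\frac1S\sum_{j\ne i}\frac{L'_{ij}L'_{ji}}{a_i-a_j}$$
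acts on the centers of color $i$. The reduced operator is invertible if and only if $L-\lambda$ is. Its inverse is a compression of $(L-\lambda)^{-1}$, multiplied by a factor of at most 2. Consequently, within $Sa_i+O(1)$, every spectral point of either $L$ or $E_i$ lies within $O(S^{-2})$ of the spectrum of the other.

In case (i), $E_i=\lambda_iI$. This proves (i).

**Step 4: narrow bands force a cover.** In case (ii), the spectrum of $E_i$ lies in $Sa_i+O(1)$, so Step 3 gives
$$\|E_i-\lambda_iI\|\le2S^{-3/2}. \tag{8}$$
In particular, the off-diagonal part of $L'_{ii}$ has norm $O(1/S)$.

Suppose a node has $k_v>r$. Its blocks are centers, and some $k'\ge\max(2,k_v/r)$ of them have the same color $i$. By (6), the off-diagonal part of $L'_{ii}$ then has norm at least $2(k'-1)/k_v\ge1/r$, a contradiction. So all $k_v\le r$, and the entries of $L'$ are multiples of $1/r!$.

Fix a center $c$ of color $i$. For $j\ne i$, let $s_j=(L'_{ij}L'_{ji})_{cc}$, which is at most $5\Delta$ by (7). The diagonal entry of (8) at $c$ reads
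$$\bigl[\ell_c+L'_{cc}-Sa_i-\Delta_i\bigr]+\frac1S\Bigl[\frac{\Delta_i-L'_{cc}}{a_i}+\sum_{j\ne i}\frac{s_j-\mathbf 1_{j\sim i}}{a_i-a_j}\Bigr]=O(S^{-3/2}).$$
The first bracket is a multiple of $1/r!$ and the second is $O(1)$, so the first vanishes. The second is then $O(S^{-1/2})$. It ranges over a finite set independent of $S$, so it vanishes too. By (3),
$$L'_{cc}=\Delta_i,\qquad s_j=\mathbf 1_{j\sim i},\qquad \ell_c=Sa_i .$$
Thus $\sum_{j\ne i}s_j=L'_{cc}$, which forces equality in (7). So $c$ is full, its nodes have $k_v\le2$, and it meets exactly one center of each color $j\sim i$ and no other center. The centers form a cover, and the model is its encoding. ∎

## Appendix B: Counting Defects

From now on $S$ is fixed, and implied constants may depend on it. They never depend on $G$, $H$ or the threshold $D$ below. The symbol $C_D$ denotes a constant that may also depend on $D$.

Fix a smooth function $g\ge0$ on $[-1,1]$ that vanishes exactly on $\Sigma$. For a finite graph $H$, put $\gamma=\operatorname{Tr}g(H)$, and let $b$ be the number of unsupported nodes. By Lemma 9(i), $\operatorname{Tr}g=0$ on $\mathcal G$.

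### B.1 Localization

The *$D$-view* of a node of label at most $D$ is its rooted labelled ball of radius $D$ in the subgraph induced by the nodes of label at most $D$. There are finitely many $D$-views.

**Lemma 10.** *Let $D\ge2d$. In every finite graph $H$, among the nodes of label at most $D$:*

*(a) at most $C_D\gamma$ have a $D$-view that occurs in no model;*

*(b) at most $C_D(\gamma+b)$ have a $D$-view that occurs in no encoding.*

*Proof.* Give each node $w$ the weight $g(P_H)_{ww}\ge0$. In case (b), add 1 if $w$ is unsupported. We claim that for some $j\ge D$, independent of $H$, every offending node has total weight at least $1/j$ in its $j$-view. Each node lies in at most $j^{j+1}$ such views, so the claim implies the lemma.

Suppose the claim fails for every $j$, with witnesses $(H_j,v_j)$. Pass to a subsequence along which the $D'$-view of $v_j$ is eventually constant for every $D'\ge D$. These views are nested, and their union is a rooted padded graph $H_\infty$ with the same views. Identify growing views of $H_\infty$ with those of $H_j$.

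For a finitely supported vector $f$ on $H_\infty$, we have $\|P_{H_j}f-P_{H_\infty}f\|\to0$. Indeed, the difference comes from boundedly many edges, whose other endpoints have labels tending to infinity. All the operators are contractions, so the same convergence holds for their powers, and then for $g(P)$ by polynomial approximation.

Thus $g(P_{H_\infty})$ is positive semidefinite with zero diagonal. It vanishes, so $H_\infty$ is a model. This is a contradiction in case (a). In case (b), $H_\infty$ also has no unsupported node, because support is witnessed within distance three by nodes of label at most $2d$. By Lemma 9(ii) it is an encoding, again a contradiction. ∎

For the rest of this appendix, $H$ is obtained from $G\in\mathcal G$ by touching $t\le\varepsilon n$ nodes, and $D\ge2d$. We take $\varepsilon$ small enough that some node of degree $2d$ is untouched. A *hub* is a node of degree greater than $D$ in $H$.

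**Lemma 11.** *The number of hubs is $O(\gamma+t/D)$.*

*Proof.* Since $0\notin\Sigma$, the function $x^2+g(x)$ is bounded below by a positive constant. So the number of hubs is $O(\gamma+\sum_{v\text{ hub}}(P_H^2)_{vv})$. Hubs are touched, so at most $(2d+1)t$ nodes are adjacent to a hub. Each such node $w$ contributes at most $d_w\cdot1/(d_wD)=1/D$ to the sum. ∎

### B.2 An Eigenvalue Count for Unsupported Nodes

Spectral gaps alone need not exclude unsupported nodes. We detect them by comparing the numbers of eigenvalues of $L$ above and below 1.

**Lemma 12.** *There is $h\in C^1[-1,1]$, independent of $D$, such that $\operatorname{Tr}h=2$ on $\mathcal G$ and*
$$b\le2(d+1)\bigl(\operatorname{Tr}h(H)-2\bigr)+C_D\gamma+O(t/D).$$

*Proof.* **An exact submatrix.** Delete the hubs from $H$, keeping all labels. Let $U$ be the set of remaining nodes whose $D$-view occurs in a model. By Lemma 10(a), $U$ misses at most $C_D\gamma$ of the remaining nodes.

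Define blocks as the closed neighborhoods of nodes of label $d$ in the remaining graph. Around a node of $U$, they are the blocks of a model with its nodes of label above $D$ deleted. Hence $dP_H+I$ restricted to $U$ equals $RR^\top$, where $R$ has rows indexed by $U$ and columns indexed by the blocks meeting $U$. Define $L$ from $R$ as before.

Call a block *clean* if it is contained in $U$. Formulas (6) and the inequalities (7) hold on the clean blocks. Deleting hubs affects only centers, and it increases their diagonal entries. So clean blocks are still isolated, leaves, or centers with $L_{QQ}>S-2$.

Let $L_0$ be the principal submatrix of $L$ on the following blocks:

- the $\iota$ clean isolated blocks;
- the $\beta$ clean bare centers;
- the $\nu$ *stars*, each consisting of a non-bare center and all its leaves, in which every block is clean.

Every omitted block lies within bounded distance of a remaining node outside $U$. So at most $C_D\gamma$ blocks are omitted, and
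$$b\le(d+1)(\iota+\beta)+C_D\gamma. \tag{9}$$
As before, $0\preceq L_0\preceq2dI$.

**Inertia.** Let $L_b$ be the submatrix on the bare centers. The diagonal entries of $L_b-2I$ exceed $S-4$. Scale this matrix symmetrically to have unit diagonal. By (7), its off-diagonal part then has squared Frobenius norm at most $2\beta/(S-4)\le\beta/4$. So $L_b-2I$ has at least $3\beta/4$ positive eigenvalues.

The leaves and bare centers span a subspace of codimension $\iota+\nu$, on which the form $L_0-I$ is $0\oplus(L_b-I)$. Therefore
$$\#\{\text{eigenvalues of }L_0\text{ below }1\}\le\iota+\nu+\beta/4. \tag{10}$$

Put $\zeta=1/(16d^2)$. Eliminating the leaves from $L_0-(1+\zeta)I$ adds at least $1/\zeta$ to the diagonal entry of each star center. The coupling between star centers and bare centers has norm at most $2d$. Using $4d\|f_1\|\|f_2\|\le8d^2\|f_1\|^2+\frac12\|f_2\|^2$, the Schur complement on the centers is at least $I\oplus(L_b-2I)$. Therefore
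$$\#\{\text{eigenvalues of }L_0\text{ above }1+\zeta\}\ge\nu+3\beta/4. \tag{11}$$

Write $y=2d(1-x)$. Define $\chi(x)=-1$ if $y<1$, $\chi(x)=1$ if $1+\zeta<y\le2d$, and $\chi(x)=0$ otherwise. Apply interlacing to the restriction of $P_H$ to $U$, and to the restriction of $L$ to $L_0$. With (10), (11) and Lemma 11, this gives
$$\operatorname{Tr}\chi(H)\ge\beta/2-\iota-C_D\gamma-O(t/D). \tag{12}$$

For $G$ itself, $\iota=\beta=0$ and $L_0=L$. Here (10) is an equality, because $Y(\lambda)$ is negative definite on $(\eta,1)$. Also (11) is an equality, because the form $L-I$ vanishes on the leaves. So $\operatorname{Tr}\chi(G)=0$.

**Smoothing.** By (2), the Schreier graphs of finite transitive $\Lambda$-sets form an expander family. Each graph in $\mathcal G$ arises from one of them by replacing every point with a fixed connected piece and gluing the pieces along the generators. So $\mathcal G$ is a bounded-degree expander family too. By Cheeger's inequality, there is $\eta_0>0$ such that each $G\in\mathcal G$ has all its eigenvalues, apart from the simple eigenvalue 1, in $\Sigma'=\Sigma\cap[-1,1-\eta_0]$.

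The function $\chi$ is constant on each component of $\Sigma'$, and it is no larger on a neighborhood of that component. So there is $h\in C^1$ with $h\ge\chi$ everywhere, $h=\chi$ on $\Sigma'$, and $h(1)=\chi(1)+2$. Then $\operatorname{Tr}h=2$ on $\mathcal G$.

The isolated blocks are components of $H$, and an untouched node of degree $2d$ lies in a further component. So 1 is an eigenvalue of $P_H$ with multiplicity at least $\iota+1$. By (12),
$$\operatorname{Tr}h(H)-2\ge\operatorname{Tr}\chi(H)+2\iota\ge\frac{\iota+\beta}2-C_D\gamma-O(t/D).$$
Combining this with (9) proves the lemma. ∎

**Proof of Proposition 2.** By Lemmas 10(b) and 11,
$$B(H)\le C_{D_1}(\gamma+b)+O(t/D_1).$$
Choose $D_1$ so that the last term is at most $\delta t/2$. Then bound $b$ by Lemma 12 with a threshold $D_2$, chosen so that $C_{D_1}\cdot O(t/D_2)\le\delta t/2$. We obtain
$$B(H)\le\alpha\bigl(\operatorname{Tr}h(H)-2\bigr)+\alpha'\gamma+\delta t$$
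with constants $\alpha,\alpha'$ depending only on $\delta$. Take $\varphi=\alpha h+\alpha'g$. ∎

## Appendix C: Rigidity from Property (T)

Two finite labelled or colored graphs *agree up to $k$* if they become isomorphic, with labels or colors, after at most $k$ nodes are deleted from each. These errors add when agreements are composed.

### C.1 Decoding

**Lemma 13.** *Let $G=\widehat X\in\mathcal G$, where $X$ has color classes of size $N$. Let $H$ be obtained from $G$ by touching $t$ nodes, and put $B=B(H)$. There is a finite cover $X'$, with color classes of size $N'=N+O(B)$, such that $\widehat{X'}$ and $H$ agree up to $O(B)$, the covers $X$ and $X'$ agree up to $O(t)$, and*
$$u(X')=\tfrac43d^3\left(\operatorname{Tr}P_G^3-\operatorname{Tr}P_H^3\right)+O(B).$$

*Proof.* In an encoding, a *unit* is the union of a center and its leaves. Units have diameter three, and they can be recognized locally. The blocks are the closed neighborhoods of nodes of degree $d$. The leaves are the blocks with exactly one node of degree $2d$. The number of leaves gives the color.

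A unit of $H$ is a set of non-defective nodes that forms a unit in the ball around one, and hence each, of its nodes. Join two units of $H$ if they share a node. A unit of color $i$ then has at most one neighbor of each color $j\sim i$, and no other neighbors.

A unit with a missing neighbor is joined to a defective node by a path of bounded length through nodes of degree at most $2d$. The same holds for a non-defective node that lies in no unit. So there are $O(B)$ of each. Since $\Gamma$ is connected, the color classes differ in size by $O(B)$. Add $O(B)$ new nodes to equalize them, and complete each partial matching between adjacent colors. This gives a cover $X'$.

The units with no missing neighbor induce the same labelled graph in $H$ and in $\widehat{X'}$. So these graphs agree up to $O(B)$, and comparing sizes gives $N'=N+O(B)$.

Nodes farther than $2d$ in $G$ from every touched node are not defective, so $B=O(t)$. All but $O(t)$ units of $G$ consist of such nodes. They remain units of $H$, with the same adjacencies among them. Hence $X$ and $X'$ agree up to $O(t)$.

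Finally, a triangle of $\widehat{X'}$ either lies in a block or consists of the three shared nodes along a triangle of $X'$. Therefore
$$\operatorname{Tr}P_{\widehat{X'}}^3=c_\Gamma N'-\frac{6\,u(X')}{(2d)^3}$$
for a constant $c_\Gamma$, and likewise $\operatorname{Tr}P_G^3=c_\Gamma N$. By interlacing, $\operatorname{Tr}P_H^3=\operatorname{Tr}P_{\widehat{X'}}^3+O(B)$. The formula follows. ∎

### C.2 Improving an Approximate Isomorphism

The smoothing and rounding in the next proof follow Kun (2016) and Kun & Thom (2019).

**Lemma 14.** *There is $\varepsilon_0>0$ with the following property. Let $X$ be a finite connected closed cover and $X'$ a finite cover, with color classes of sizes $N$ and $N'$. If they agree up to $\varepsilon_0N$, then they agree up to $O(u(X')+|N-N'|)$.*

*Proof.* Write $u=u(X')$. Fix a spanning tree of $\Gamma$, and let $\Omega,\Omega'$ be the sets of its lifts in $X,X'$. The other edges of $\Gamma$ give free generators $z_1,\dots,z_q$ of $\pi_1(\Gamma)$, which acts on both sets. The kernel of $\pi_1(\Gamma)\to\Lambda$ is normally generated by the words of the triangles. These words act trivially on $\Omega$, and each moves at most $u$ points of $\Omega'$.

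Let the free group act diagonally on $\Omega\times\Omega'$. Put
$$\mathcal E(f)=\langle\Theta f,f\rangle=\frac1{4q}\sum_i\|z_if-f\|^2 .$$
A *matching* is the graph $J\subseteq\Omega\times\Omega'$ of a partial bijection. The assumed agreement gives a matching with $|J|\ge(1-\varepsilon_0)N$ and $\mathcal E(1_J)=O(\varepsilon_0N)$.

**Smoothing.** Lift (2) to the group ring of the free group. The error is a fixed linear combination of differences $w-w'$ of words that are equal in $\Lambda$. Two such words act equally on $\Omega$, and on all but $O(u)$ points of $\Omega'$.

Suppose $f\ge0$ on $\Omega\times\Omega'$ has all row and column sums at most 1. Then each exceptional point of $\Omega'$ contributes at most 2 to $|\langle(w-w')f,f\rangle|$. Hence
$$\|\Theta f\|^2\ge\kappa\,\mathcal E(f)-O(u).$$
The operator $W=I-\Theta$ is an average of group elements, so it preserves the conditions on $f$. Since $0\preceq\Theta\preceq I$,
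$$\mathcal E(Wf)\le\mathcal E(f)-\|\Theta f\|^2\le(1-\kappa)\mathcal E(f)+O(u),\qquad \|Wf-f\|^2\le\mathcal E(f).$$

For any matching $J$, put $f_i=W^i1_J$ and $\mathcal E_i=\mathcal E(f_i)$. Given $k$, there is $C_k$ such that $\mathcal E_0>C_ku$ implies $\mathcal E_i\le2(1-\kappa)^i\mathcal E_0$ for all $i\le k$. In that case, summing a geometric series gives
$$\|f_k-f_0\|^2=O(\mathcal E_0),$$
with a constant independent of $k$.

**Rounding.** Choose $\tau$ uniformly in $[1/2,2/3]$, and let $J_\tau=\{f_k>\tau\}$. This is a matching, because the row and column sums are at most 1. It satisfies
$$|J_\tau\triangle J|\le9\|f_k-f_0\|^2=O(\mathcal E_0).$$

A pair $(\omega,z_i\omega)$ is separated by $J_\tau$ with probability at most $6|f_k(\omega)-f_k(z_i\omega)|$. Only $O(\mathcal E_k)$ pairs have a difference of at least $1/6$. Any other pair that can be separated has $f_k(\omega)\in[1/3,5/6]$, so $|f_k(\omega)-f_0(\omega)|\ge1/6$. There are $O(\mathcal E_0)$ pairs of this kind. By Cauchy–Schwarz,
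$$\mathbb E_\tau\,\mathcal E(1_{J_\tau})=O\bigl(\mathcal E_k+\sqrt{\mathcal E_0\mathcal E_k}\bigr)=O\bigl((1-\kappa)^{k/2}\bigr)\,\mathcal E_0 .$$
Fix $k$ so that this is at most $\mathcal E_0/2$.

**Iteration.** As long as $\mathcal E(1_J)>C_ku$, we can therefore halve the energy by changing $O(\mathcal E(1_J))$ pairs. The process stops, because $4q\,\mathcal E(1_J)$ is an integer. In total it changes $O(\varepsilon_0N)$ pairs. For small $\varepsilon_0$, we reach a matching with $|J|\ge N/2$ and $\mathcal E(1_J)=O(u)$.

Let $\Omega_0\subseteq\Omega$ be the domain of $J$. Its indicator has energy at most $\mathcal E(1_J)$. Since $\Omega$ is a transitive $\Lambda$-set,
$$\kappa\,\frac{|\Omega_0|\,|\Omega\setminus\Omega_0|}N\le\mathcal E(1_J),$$
so $|\Omega\setminus\Omega_0|=O(u)$. Discard the $O(u)$ pairs of $J$ that some $z_i^{\pm1}$ moves out of $J$. The remaining pairs define an isomorphism between the colored subgraphs induced on the corresponding lifts of the tree. It omits $O(u+|N-N'|)$ nodes of each cover. ∎

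**Proof of Proposition 3.** Replace $H$ by an isomorphic copy obtained from $G$ by touching $t=\operatorname{dist}(G,H)$ nodes, and take $X'$ from Lemma 13. For small $\varepsilon$, Lemma 14 applies. It shows that $X$ and $X'$ agree up to $O(u(X')+B)$. The same then holds for their encodings, and hence for the degree-labelled graphs $G$ and $H$.

Extend this partial isomorphism to a bijection of the node sets. A retained node whose neighbors in $G$ are all retained has the same degree in $H$, so it has the same neighborhood. Since $G$ has maximum degree $2d$, only $O(u(X')+B)$ nodes have different neighborhoods. Thus $t\le C(u(X')+B)$ for a constant $C$. Substituting the formula for $u(X')$ from Lemma 13 completes the proof. ∎
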